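# Mixed Poisoning Is Harder Than Its Parts: A Cube-Root Law for Federated Learning with Root Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning (FL) server holding $m$ trusted root samples may face untargeted poisoning, a backdoor, or both. We determine the cost of facing both. We consider smooth, strongly convex losses with Lipschitz Hessian, bounded heterogeneity and sampling noise, full participation, and any fixed fraction of adaptive attackers. An attacker who seeks only excess loss has minimax gain $\Theta(m^{-1/2})$. So does one who seeks only to shift the score at a hidden trigger fixed before training. If the attacker pursues both goals, or the defender does not know which one it pursues, the gain is $\Theta(m^{-1/3})$. The cause is a tight trade-off: for $m^{-1/2}\lesssim b\lesssim m^{-1/4}$, holding the backdoor gain to $b$ costs excess loss $\Theta(1/(mb^2))$. For $b\lesssim m^{-1/3}$, this cost is paid even when nobody attacks. The lower bounds apply to every protocol, given large $m$ and order $b^{-2}$ clients and dimensions ($m^{2/3}$ for the cube-root rate). The upper bounds are independent of the dimension. For a fixed training schedule, the $m^{-1/3}$ upper bound extends to smooth nonconvex losses and all smooth attack objectives.

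## I. Introduction

Defenses in FL are usually built against one kind of attack. Robust aggregation limits untargeted poisoning, and post-training repair removes backdoors. Li et al. [1] observed that combining the two works poorly, because settings that suppress a backdoor also damage accuracy. They modeled the problem as a Bayesian Stackelberg game in which the attack type is hidden and may be mixed. Their defender holds a small root dataset, pre-trains a defense policy, and adapts it online.

The theory in [1] concerns convergence to a first-order equilibrium and transfer between attack types. It does not determine the value of the game. Can a defender who adapts well enough do about as well as one who knows the attack type? Is the conflict between the two defenses a tuning problem, or is it unavoidable?

We show that it is unavoidable and compute its size. Let $\kappa$ be the ratio of malicious to honest clients, $\zeta$ the client heterogeneity, and $\sigma$ the noise of one root sample in any single direction. Suppose the server uses its root data to check $k$ directions of the clients' gradients.

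The unchecked directions leave the attackers a bias of order $\zeta\sqrt{\kappa/k}$. A backdoor gains linearly from this bias, while the excess loss sees only its square. The checked directions add noise of squared norm $\sigma^2k/m$. The excess loss pays for all of this noise, while a fixed trigger sees only one direction of it. A mixed attacker collects the bias and the noise together. Balancing them gives

$$\varepsilon_m:=\left(\kappa\zeta^2\sigma^2/m\right)^{1/3}.$$

We prove that no protocol does better. **Our contributions** follow. They assume large $m$, and all but the last assume strong convexity. The lower bounds need enough clients and dimensions, as specified in Section III.

- We show that the mixed game and the game with unknown type have value $\Theta(\varepsilon_m)$, while each pure game has value $\Theta(m^{-1/2})$ (Theorem 1). Reaching gain $\varepsilon$ therefore takes order $\varepsilon^{-3}$ root samples instead of $\varepsilon^{-2}$.
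- We determine the trade-off between backdoor gain and excess loss (Theorems 2 and 4, Corollary 1). It is attained by a training-stage defense followed by a post-training correction, the architecture used in [1].
- We locate the threshold below which backdoor protection must damage attack-free training (Theorem 2 and Proposition 1).
- For smooth nonconvex training, we give one defense with gain $O(\varepsilon_m)$ against every smooth attack objective (Theorem 3). Its constant can be exponential in the training time.

The pure rates serve as baselines. The main results are the mixed rate, the trade-off and the threshold. Section IV reviews earlier work, and Appendix A contains the proofs.

## II. Mixed-Attack Defense Framework

*a) FL objective.* There are $n$ clients. Client $i$ holds a weighted dataset, that is, a finitely supported distribution $P_i$. Its loss is $F_i(w)=\mathbb E_{z\sim P_i}\ell(w,z)$, where $w\in\mathbb R^d$ and $\ell$ is twice differentiable in $w$. An unknown set $\mathcal H$ of at least $n-M$ clients is honest, where $1\le M<n$. Let $P$ and $F$ be the averages of $P_i$ and $F_i$ over $\mathcal H$. Put

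$$\kappa=\frac{M}{n-M},\qquad p=\min\{\kappa,1\}.$$

Malicious clients may be a majority.

*b) FL process.* The server holds $m$ independent root samples from $P$. In each round it broadcasts a query, and all clients answer. Honest clients answer exactly. Malicious clients answer arbitrarily and may collude. They see everything except the root samples that the server has not yet used. The server finally outputs a model $\hat w$.

Our defenses query only gradients and Hessian-vector products. Our lower bounds allow any query, including a request for the whole dataset. An attack is *static* if each malicious client follows the protocol on a fake dataset fixed in advance.

*c) Attack objective.* Let $w^*$ minimize $F$. The untargeted, backdoor and mixed gains are

$$G_{\rm un}=F(\hat w)-F(w^*),\qquad G_{\rm bd}=|\langle v,\hat w-w^*\rangle|,\qquad G_{\rm mix}=G_{\rm un}+G_{\rm bd}.$$

The *trigger* $v$ is a unit vector chosen before training and hidden from the server. It may depend on the honest data and on the defense. For a linear model, $G_{\rm bd}$ is the change in the score of a triggered input. For a general smooth backdoor loss it is the first-order term, and Theorem 3 treats such losses directly.

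### A. Assumptions

Fix $\zeta,\sigma>0$, $L\ge1$ and $\rho\ge0$.

**Assumption 1 (Heterogeneity and noise).** For all $w$,

$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla F_i(w)-\nabla F(w)\|^2\le\zeta^2,\qquad \operatorname{Cov}_{z\sim P}\big(\nabla\ell(w,z)\big)\preceq\sigma^2I.$$

The total variance of a root gradient may be $d\sigma^2$. Thus $m\ll d$ root samples are in general too few to train the model alone.

**Assumption 2 (Smoothness).** In operator norm, $\|\nabla^2F\|\le L$ and $\nabla^2F$ is $\rho$-Lipschitz.

**Assumption 3 (Strongly convex case).** We have $\nabla^2F\succeq I$ and $\|w^*\|\le1$. For every unit vector $u$, Assumption 1 also holds with Hessian-vector products along $u$ in place of gradients and $(L\zeta,L\sigma)$ in place of $(\zeta,\sigma)$.

### B. The Stackelberg Game

An *instance* consists of a loss, an honest set and honest data satisfying Assumptions 1–3. A *defense* is any randomized protocol. It may depend on $\ell,n,M,d,m$ and the constants above. The defender commits first, and its loss is the attacker's gain, as in the strictly competitive game of [1].

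**Definition 1 (Values).** For $x\in\{{\rm un},{\rm bd},{\rm mix}\}$, let

$$V_x=\inf_{\rm defense}\ \sup_{\rm instance}\ \sup_{{\rm attack},\,v}\mathbb E\,G_x.$$

If the hidden type is backdoor with probability $\omega\in(0,1)$ and untargeted otherwise, let

$$V_\omega=\inf_{\rm defense}\ \sup_{\rm instance}\Big[\omega\sup_{{\rm attack},\,v}\mathbb E\,G_{\rm bd}+(1-\omega)\sup_{\rm attack}\mathbb E\,G_{\rm un}\Big].$$

**Remark 1.** The infimum includes every meta-policy with every online adaptation rule. Data generated from the root samples or reconstructed from client messages give no further information.

Throughout, "large $m$" means $m\ge m_0(\kappa,\zeta,\sigma,L,\rho)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L$ and $\rho$.

## III. The Cost of Mixed Attacks

### A. Value of the Game

**Theorem 1.** Under Assumptions 1–3 and for large $m$,

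$$c\,\zeta\sigma\sqrt{p/m}\le V_{\rm un}\le C\zeta\sigma\sqrt{\kappa/m},\qquad \frac{c\,\sigma}{\sqrt m}\le V_{\rm bd}\le \frac{C\sigma(1+\zeta\sqrt\kappa)}{\sqrt m},$$

$$c\,\varepsilon_m\le V_{\rm mix}\le C\varepsilon_m,\qquad c\min\{\omega,1-\omega\}\,\varepsilon_m\le V_\omega\le C\varepsilon_m .$$

The upper bounds hold for all $n$ and $d$. The lower bounds hold if $n-M\ge\zeta^2/\varepsilon_m^2$ and $d\ge\kappa\zeta^2/\varepsilon_m^2$.

With the other parameters fixed, ignorance of the type costs a factor of order $m^{1/6}$. The lower bounds use static attacks, and the upper bounds allow adaptive ones. Adaptivity therefore does not change these exponents, while mixing does.

### B. Interference Between the Two Defenses

The hard instances use $\ell(w,z)=\frac12\|w\|^2-\langle w,z\rangle$. With $z$ equal to label times features, this is a linear classifier with margin loss and weight decay. Define

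$$\delta_m=\left(\zeta\sqrt\kappa\,\sigma^2/m\right)^{1/3}.$$

**Theorem 2 (Interference).** There is an absolute constant $c>0$ with the following property. Suppose

$$0<b\le c\min\Big\{1,\ \frac{p\sigma}{\sqrt{1+\kappa}},\ \zeta\sqrt p,\ \Big(\frac{p\zeta^2\sigma^2}{m}\Big)^{1/4}\Big\},\qquad n-M\ge\frac{\zeta^2}{b^2},\qquad d\ge\frac{\kappa\zeta^2}{b^2}.$$

Put $E(b)=\min\{\kappa\zeta^2\sigma^2/(mb^2),\ p\zeta^2\}$. Every defense satisfies the following.

1. For some instance, static attack and trigger, with probability at least $7/8$, either $\langle v,\hat w-w^*\rangle\ge b$ or $G_{\rm un}\ge cE(b)$.
2. Suppose also that $b\le c\delta_m$, and that $\Pr[\langle v,\hat w-w^*\rangle\ge b]\le1/4$ for all instances, static attacks and triggers. Then on some instance where *all $n$ clients are honest*, $G_{\rm un}\ge cE(b)$ with probability at least $1/2$.

Part 2 rules out a defense that waits for evidence of an attack before paying for protection.

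### C. Audited Training

The following procedure chooses the directions to check. It needs pairwise distances, the root of one scalar equation, and one eigendecomposition.

**Algorithm 1 (Audit).** The input is messages $x_1,\dots,x_n\in\mathbb R^d$ and an integer $k\ge1$.

1. Let $r_i$ be the least radius such that the closed ball $B(x_i,r_i)$ contains at least $(n-M)/2$ messages. Scan the indices by nondecreasing $r_i$. Keep $i$ if its ball is disjoint from all balls kept so far. Let $\Pi_0$ be the orthogonal projector onto the span of the kept messages, and put $Q=I-\Pi_0$.
2. Put $a_i=\|Qx_i\|^2+\zeta^2$. Find $\gamma>0$ with $\sum_i(1+\gamma a_i)^{-1}=n-M$. Set $\lambda_i=[(n-M)(1+\gamma a_i)]^{-1}$.
3. Let $\mu$ and $\Sigma$ be the mean and covariance of the $Qx_i$ under the weights $\lambda_i$. Let $\Pi_1$ project onto the top $\min\{k,\operatorname{rank}\Sigma\}$ eigenvectors of $\Sigma$.
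4. Return $\mu$ and $\Pi=\Pi_0+\Pi_1$.

**Lemma 1.** The projector $\Pi$ has rank at most $k+2+2\kappa$. Let $H$ be any set of at least $n-M$ indices. Write $\theta_H$ for the mean of its messages and $\zeta_H^2$ for their mean squared distance from $\theta_H$. Then

$$\|(I-\Pi)(\mu-\theta_H)\|^2\le\kappa\,(51\zeta_H^2+\zeta^2)/k .$$

Let $y$ be the answer to the same query, averaged over a fresh batch of root samples. The *audited aggregate* is

$$\hat g=\Pi y+(I-\Pi)\mu .$$

An aggregate of this form appears in [7]. Lemma 1 supplies a deterministic bias bound that decreases with $k$ for arbitrary heterogeneous messages.

Fix $w_0$, a step size $\eta$ and a number of rounds $T$. Choose $q\ge1/2$ such that $\|I-\eta\nabla^2F(w)\|\le q$ for all $w$. Put

$$Z=\sum_{j<T}q^{j/2},\qquad \Gamma=\eta\sum_{j<T}\max\{q^{j/2},q^{3j/2}\}.$$

*Audited training* runs $w_{t+1}=w_t-\eta\hat g_t$ for $t=0,\dots,T-1$. Round $t$ queries gradients at $w_t$ and uses $m_t=\lceil mq^{(T-1-t)/2}/(2Z)\rceil$ fresh root samples. Let $w_t^\circ$ denote attack-free gradient descent on $F$ with the same schedule.

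**Theorem 3.** Suppose Assumptions 1 and 2 hold and $m\ge2T$. Convexity is not required. Put

$$B=8\zeta\sqrt{\kappa/k},\qquad U=\Gamma^2\big(2B^2+4\sigma^2(k+2+2\kappa)/m\big).$$

For every attack and every unit vector $v$ fixed before training,

$$\mathbb E\|w_T-w_T^\circ\|^2\le U,\qquad \mathbb E|\langle v,w_T-w_T^\circ\rangle|\le\Gamma\big(B+\sigma\sqrt{2/m}+\rho U\big).$$

Now take $k=\lceil(\zeta\sqrt\kappa\,m/\sigma^2)^{2/3}\rceil$ and large $m$. Let $\Phi$ be any attack objective fixed before training, with $1$-Lipschitz gradient and $\|\nabla\Phi(w_T^\circ)\|\le1$. Then, for an absolute constant $C'$,

$$\mathbb E|\Phi(w_T)-\Phi(w_T^\circ)|\le C'(1+\rho)(1+\Gamma)^3\varepsilon_m .$$

The defense does not depend on $\Phi$. After scaling, $\Phi$ can be any smooth combination of backdoor and untargeted losses. The exponent is optimal: the hard instances have $w_1^\circ=w^*$ for $\eta=1$, and both $\Phi=F$ and $\Phi=\langle v,\cdot\rangle$ are admissible.

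In general one may take $q=1+\eta L$, which gives $\Gamma\le\eta Te^{3L\eta T/2}$. Under Assumption 3 we always use

$$w_0=0,\qquad \eta=\frac1{2L},\qquad q=1-\eta,\qquad T=\lceil2L\ln m\rceil. \tag{1}$$

Then $\Gamma=\eta Z\le2$ and $\|w_T^\circ-w^*\|\le q^T\le1/m$.

### D. Post-Training Correction

The term $\rho U$ in Theorem 3 arises because curvature turns noise into bias. To remove it, we train with little noise and then apply one audited Newton step.

**Algorithm 2 (Two-stage defense).** The input is an integer $k$. Use the schedule (1).

1. Run audited training with $\lfloor m/2\rfloor$ root samples and rank parameter $\lceil\zeta\sqrt{\kappa m}/\sigma\rceil$. Call the result $\bar w$.
2. Set $u_0=0$ and $\alpha_t=\frac1{2T}+\frac{q^{(T-1-t)/2}}{2Z}$. For $t=0,\dots,T-1$, query $\nabla F_i(\bar w)+\nabla^2F_i(\bar w)u_t$. Form $\hat g_t$ with rank parameter $\lceil\alpha_tk\rceil$ and $\lceil\alpha_tm/4\rceil$ fresh root samples. Set $u_{t+1}=u_t-\eta\hat g_t$.
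3. Output $\hat w=\bar w+u_T$.

**Theorem 4.** Suppose Assumptions 1–3 hold, $m$ is large, and $m^{1/3}\le k\le m/(128L^2\sigma^2)$. For every attack and trigger, Algorithm 2 satisfies

$$\mathbb E\,G_{\rm un}\le C\Big(\frac{\kappa\zeta^2}k+\frac{\sigma^2k}m\Big),\qquad \mathbb E\,G_{\rm bd}\le C\Big(\zeta\sqrt{\frac\kappa k}+\frac\sigma{\sqrt m}\Big).$$

**Corollary 1 (Trade-off).** There are $C_1,c_1>0$, depending on $\kappa,\zeta,\sigma,L,\rho$, such that the following holds under Assumptions 1–3 for large $m$. Let $C_1m^{-1/2}\le b\le c_1m^{-1/4}$, $n-M\ge\zeta^2/b^2$ and $d\ge\kappa\zeta^2/b^2$. Among defenses with worst-case expected backdoor gain at most $b$, the least worst-case expected excess loss is

$$\Theta\big(\kappa\zeta^2\sigma^2/(mb^2)\big),$$

with constants depending only on $L$ and $\rho$.

At one end of this range, backdoor gain of order $m^{-1/2}$ forces a constant excess loss. At the other end, excess loss of order $m^{-1/2}$ leaves a backdoor of order $m^{-1/4}$.

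### E. When Protection Is Free

The restriction $b\le c\delta_m$ in Theorem 2(2) is sharp up to constants. Above it, the server can test the undefended model first.

**Proposition 1.** Suppose Assumptions 1–3 hold, $m$ is large, and $b\ge C\delta_m$. There is a defense with $\mathbb E\,G_{\rm bd}\le3b$ for every attack and trigger. When all clients are honest, it outputs exactly $w_T^\circ$ with probability at least $1-C\delta_m/b$.

## IV. Related Works

### A. Defenses with Root Data

Without trusted data, heterogeneity imposes an error floor [8], and Byzantine attacks and data poisoning can have the same optimal rates [9]. Zeno [3], FLTrust [2] and Bant [4] use server data to score updates. Their guarantees concern loss, gradient norm or Euclidean error.

Charikar, Steinhardt and Valiant [5] introduced learning from a few trusted and many untrusted samples. The closest algorithmic work is by Liu et al. [7], building on [6]. They use trusted data in a high-variance subspace and untrusted data outside it, and prove minimax Euclidean rates for identically distributed clients. We take the subspace split from them. They do not study a backdoor objective or its conflict with accuracy.

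### B. Backdoors and Mixed Attacks

Wang et al. [10] give hardness results for backdoor defense in FL. Optimal rates for instance-targeted poisoning are studied in [11], [12], in a centralized model without trusted data. Accuracy losses from backdoor defenses are reported experimentally in [1] and, for repair with 100 root images, in [13]. We know of no earlier theorem that separates the minimax rate of a mixed attack from the rates of both components.

### C. Statistical Tools

Theorem 2 belongs to the family of bias-variance lower bounds [14], [15]. Its second part uses Ingster's chi-square method [16]. The first step of Algorithm 1 is a Vitali covering argument. Algorithm 2 uses the classical one-step Newton correction, and Proposition 1 uses a cross-product statistic as in [17].

## V. Conclusion and Future Work

For the smooth, strongly convex problems studied here, with enough clients and dimensions, mixed poisoning has minimax rate $m^{-1/3}$ although each component has rate $m^{-1/2}$. The conflict observed in [1] thus has a statistical counterpart that no tuning or online adaptation removes.

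Our analysis assumes full participation, exact honest answers and unbiased root data. It measures a backdoor by a score shift or a smooth objective, not by a misclassification rate. The mixed rate is tight in $\kappa$, $\zeta$ and $\sigma$, but the two pure rates are in general tight only in $m$. Extending the trade-off to client subsampling and to long nonconvex training remains open.

## Appendix A. Theoretical Proofs

For a random scalar or vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### A. Proof of Lemma 1

The kept balls are disjoint, and each contains at least $(n-M)/2$ messages. Hence $\operatorname{rank}\Pi_0\le2n/(n-M)=2+2\kappa$. The range of $\Sigma$ lies in that of $Q$, so $\Pi$ is an orthogonal projector of the stated rank. The number $\gamma$ exists because the sum in step 2 decreases continuously from $n$ to $0$.

By Markov's inequality, at least half of the messages in $H$ lie within $\sqrt2\zeta_H$ of $\theta_H$. Any such message $x_i$ has $r_i\le2\sqrt2\zeta_H$. Its ball meets a kept ball of radius at most $r_i$, so a kept message lies within $5\sqrt2\zeta_H$ of $\theta_H$. Therefore $\|Q\theta_H\|^2\le50\zeta_H^2$, and

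$$\bar a:=\frac1{|H|}\sum_{i\in H}a_i\le51\zeta_H^2+\zeta^2 .$$

Let $\nu$ be the uniform distribution on $H$. The choice of $\gamma$ gives

$$\operatorname{tr}\Sigma\le\sum_i\lambda_ia_i=\frac1{\gamma(n-M)}\sum_i\Big(1-\frac1{1+\gamma a_i}\Big)=\frac\kappa\gamma,$$

$$\sum_i\frac{(\nu_i-\lambda_i)^2}{\lambda_i}=\frac{n-M}{|H|}(1+\gamma\bar a)-1\le\gamma\bar a .$$

Let $e$ be a unit vector in the range of $I-\Pi$. Then $Qe=e$ and $e^\top\Sigma e\le\operatorname{tr}\Sigma/k$. By Cauchy–Schwarz,

$$\langle e,\theta_H-\mu\rangle^2=\Big(\sum_i(\nu_i-\lambda_i)\langle e,Qx_i-\mu\rangle\Big)^2\le\gamma\bar a\cdot\frac{\kappa}{\gamma k}=\frac{\kappa\bar a}{k}.\qquad\blacksquare$$

### B. Proof of Theorem 3

The batches fit, since $\sum_tm_t\le m/2+T\le m$. Condition on the past and on the messages of round $t$. This fixes $\Pi_t$ and $\mu_t$, and the new root batch is independent of them. By Lemma 1,

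$$\hat g_t=\nabla F(w_t)+\beta_t+\xi_t,\qquad\|\beta_t\|\le B. \tag{A.1}$$

Here $\beta_t$ is fixed under the conditioning. The noise $\xi_t=\Pi_t(y_t-\nabla F(w_t))$ has conditional mean zero and covariance at most $(\sigma^2/m_t)\Pi_t$.

*Mean squared error.* Put $\Delta_t=w_t-w_t^\circ$ and $D=\sigma^2(k+2+2\kappa)$. The map $w\mapsto w-\eta\nabla F(w)$ is $q$-Lipschitz, so

$$\|\Delta_{t+1}\|_{L^2}^2\le(q\|\Delta_t\|_{L^2}+\eta B)^2+\eta^2D/m_t .$$

Induction, using the triangle inequality in $\mathbb R^2$, gives

$$\|\Delta_t\|_{L^2}\le\eta B\sum_{j<t}q^j+\Big(\eta^2D\sum_{j<t}\frac{q^{2j}}{m_{t-1-j}}\Big)^{1/2}.$$

Since $1/m_{t-1-j}\le(2Z/m)\,q^{-(T-t+j)/2}$, we obtain

$$\mathbb E\|\Delta_t\|^2\le2\Gamma^2B^2+4\Gamma^2(D/m)\,q^{-(T-t)/2}. \tag{A.2}$$

Taking $t=T$ proves the first claim.

*Error at a trigger.* Let $A_t=I-\eta\nabla^2F(w_t^\circ)$, which is deterministic. Taylor's theorem gives

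$$\Delta_{t+1}=A_t\Delta_t-\eta(\beta_t+\xi_t+e_t),\qquad\|e_t\|\le\tfrac\rho2\|\Delta_t\|^2 .$$

Hence $\langle v,\Delta_T\rangle=-\eta\sum_t\langle v_t,\beta_t+\xi_t+e_t\rangle$ for deterministic vectors with $\|v_t\|\le q^{T-1-t}$.

The $\beta_t$ terms contribute at most $\Gamma B$. The $\xi_t$ terms form a martingale with variance at most $\eta^2\sigma^2(2Z/m)\sum_{j<T}q^{3j/2}\le2\Gamma^2\sigma^2/m$. By (A.2) and $q^{-1/2}\le\sqrt2$, the $e_t$ terms contribute at most

$$\tfrac\rho2\,\Gamma^3\big(2B^2+4\sqrt2\,D/m\big)\le\rho\Gamma U$$

in expectation. This proves the second claim.

*Smooth objectives.* We have

$$|\Phi(w_T)-\Phi(w_T^\circ)|\le|\langle\nabla\Phi(w_T^\circ),\Delta_T\rangle|+\tfrac12\|\Delta_T\|^2.$$

For the stated $k$ and large $m$, we have $B\le8\varepsilon_m$, $D/m\le2\varepsilon_m$ and $\sigma/\sqrt m\le\varepsilon_m\le1$. Thus $U\le136\,\Gamma^2\varepsilon_m$, and the last claim follows. $\blacksquare$

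### C. Proof of Theorem 4

Theorem 3 and (1) give $U_0:=\mathbb E\|\bar w-w^*\|^2\le C\zeta\sigma\sqrt{\kappa/m}$. The second stage uses at most $m/4+T\le m/2$ samples.

Put $A=\nabla^2F(\bar w)$ and $u^*=-A^{-1}\nabla F(\bar w)$. Since $A\succeq I$, we have $\|u^*\|\le L\|\bar w-w^*\|$, so $\|u^*\|_{L^2}\le1$ for large $m$. Taylor's theorem and the triangle inequality give

$$\|\bar w+u^*-w^*\|\le\min\big\{\tfrac\rho2\|\bar w-w^*\|^2,\ (1+L)\|\bar w-w^*\|\big\}. \tag{A.3}$$

The honest answers in round $t$ have mean $A(u_t-u^*)$. They satisfy Assumption 1 with $\zeta$ and $\sigma$ multiplied by $N_t=1+L\|u_t\|$. For $X_t=u_t-u^*$, the argument for (A.1) gives

$$X_{t+1}=(I-\eta A)X_t-\eta(\beta_t+\xi_t),\qquad\|\beta_t\|\le8\zeta N_t\sqrt{\kappa/(\alpha_tk)} .$$

The conditional variance of $\xi_t$ in any fixed direction is at most $4\sigma^2N_t^2/(\alpha_tm)$. Since $\alpha_tk\ge k/(2T)\ge3+2\kappa$ for large $m$, its total conditional variance is at most $8\sigma^2N_t^2k/m$. Therefore

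$$\|\beta_t+\xi_t\|_{L^2}\le h_t\|N_t\|_{L^2},\qquad h_t:=8\zeta\sqrt{\frac{\kappa}{\alpha_tk}}+\sigma\sqrt{\frac{8k}m}.$$

For large $m$, the range of $k$ makes each term of $h_t$ at most $1/(4L)$.

*Stability.* Using $\|N_t\|_{L^2}\le1+L+L\|X_t\|_{L^2}$, we get

$$\|X_{t+1}\|_{L^2}\le(1-\eta/2)\|X_t\|_{L^2}+\eta.$$

Since $\|X_0\|_{L^2}\le1$, induction gives $\|X_t\|_{L^2}\le2$. Hence $\|N_t\|_{L^2}\le4L$ for all $t$.

*Accuracy.* We have $\eta\sum_tq^{T-1-t}\le1$ and

$$\eta\sum_tq^{T-1-t}\alpha_t^{-1/2}\le\eta\sqrt{2Z}\sum_{j<T}q^{3j/4}\le C.$$

Unroll the recursion for $X_t$. The vectors $(I-\eta A)^jv$ are determined by the first stage, so the directional variance bound applies to them. We obtain

$$\|X_T\|_{L^2}\le\frac1m+C\Big(\zeta\sqrt{\frac\kappa k}+\sigma\sqrt{\frac km}\Big),\qquad \mathbb E|\langle v,X_T\rangle|\le\frac1m+C\Big(\zeta\sqrt{\frac\kappa k}+\frac\sigma{\sqrt m}\Big).$$

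Finally, $\hat w-w^*=(\bar w+u^*-w^*)+X_T$. By (A.3), the first summand has mean norm and mean squared norm at most $CU_0$. The arithmetic-geometric mean inequality gives $U_0\le C(\kappa\zeta^2/k+\sigma^2k/m)$. The bound $k\le m/\sigma^2$ gives $U_0\le C\zeta\sqrt{\kappa/k}$. Both claims follow, using $G_{\rm un}\le\frac L2\|\hat w-w^*\|^2$ and absorbing the $1/m$ terms. $\blacksquare$

### D. The Hard Instances

Let $J=1+\max\{1,\lfloor\kappa\rfloor\}$. Then

$$(J-1)p\le\kappa\le Jp\le2\kappa,\qquad J\le2(1+\kappa).$$

Choose an integer $K\ge1$ and $s>0$ such that

$$K\le p(n-M),\quad KJ\le d,\quad Ks\le\frac{\zeta\sqrt p}2,\quad s\sqrt K\le\min\Big\{1,\frac{p\sigma}{2\sqrt J}\Big\},\quad\Lambda:=\frac{16ms^2}{\sigma^2}\le1. \tag{A.4}$$

*Construction.* Use $N=KJ$ coordinates, indexed by $(i,j)\in[K]\times[J]$. Let $\mathbf 1$ be the all-ones vector on them. Put

$$R=\sigma\sqrt{N/2},\qquad z_{ij}=R(e_{ij}-\mathbf 1/N),$$

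and let $P_0$ be uniform on these $N$ points. Put $g=\lfloor p(n-M)/K\rfloor$ and $p'=Kg/(n-M)$, so that $p/2\le p'\le p$. Let $\tau=Ks/(p'R)$. By (A.4), $\tau\le1$ and $a:=p'\tau\le1/2$.

For each $(i,j)$, a group of $g$ clients presents the dataset $(1-\tau)P_0+\tau\delta_{z_{ij}}$, where $\delta_z$ is a point mass. All other clients present $P_0$. **This list of datasets is the same in every instance.** Only the honest set varies.

In instance $S\in[J]^K$, the honest clients are the groups $(i,S_i)$ together with $n-M-Kg$ clients presenting $P_0$. Enough such clients exist because $K(J-1)g\le M$. Define the vector $c_S$ by $(c_S)_{ij}=\mathbb 1[S_i=j]-1/J$. With $\ell(w,z)=\frac12\|w\|^2-\langle w,z\rangle$, the root distribution and the optimum are

$$P_S(z_{ij})=\frac{1+aJ(c_S)_{ij}}N,\qquad w^*=s\,c_S,\qquad\frac K2\le\|c_S\|^2=K\Big(1-\frac1J\Big)\le K.$$

In instance $0$, all clients are honest. Its root distribution is $P_0$, and $w^*=0$. In every instance, $G_{\rm un}=\frac12\|\hat w-w^*\|^2$.

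*Validity.* The data of a group client have mean of norm at most $Ks/p'$, and $P_0$ has mean zero. Group clients form a fraction $p'$ of the honest set in instance $S$. In instance $0$ the fraction is $Jp'/(1+\kappa)\le2p'$. The heterogeneity is therefore at most $2K^2s^2/p'\le\zeta^2$.

The root covariance is at most $R^2(1/N+a/K)I=(\sigma^2/2+Rs)I\preceq\sigma^2I$. Also $\|w^*\|\le1$ and $\nabla^2\ell=I$. Thus Assumptions 1–3 hold.

*What the server learns.* Client answers do not depend on the instance. So $\hat w$ is a function of the root samples and the server's own randomness.

If $S$ and $S'$ differ in one entry, then $P_S$ and $P_{S'}$ differ by $s/R$ at two points. Every point has probability at least $1/(2N)$. Hence $\chi^2(P_{S'}\|P_S)\le8s^2/\sigma^2$, and

$$\chi^2(P_{S'}^{\otimes m}\|P_S^{\otimes m})\le e^{\Lambda/2}-1\le\Lambda. \tag{A.5}$$

Draw $S$ uniformly. Because $P_S(z_{ij})$ depends only on $S_i$, the likelihood factorizes over $i$. Given the root samples, the $S_i$ are therefore independent, with some laws $\pi_i$.

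Fix the entries of $S$ other than $i$. Let $Q_j$ be the law of the samples when $S_i=j$, and let $\bar Q$ be the average of the $Q_j$. Then $\pi_{ij}=Q_j/(J\bar Q)$. By convexity of $\chi^2$ and (A.5),

$$\mathbb E\sum_j(\pi_{ij}-1/J)^2=\frac1{J^2}\sum_j\chi^2(Q_j\|\bar Q)\le\frac\Lambda J .$$

Consequently $\bar c=\mathbb E[c_S\mid\text{samples}]$ satisfies

$$\mathbb E\|\bar c\|^2\le K\Lambda/J. \tag{A.6}$$

### E. Proof of Theorem 2

Take $K=\lfloor p\zeta^2/(32b^2)\rfloor$ and $s=b\sqrt{8/K}$. For small enough $c$, we have $K\ge p\zeta^2/(64b^2)$ and $\Lambda\le2^{13}mb^4/(p\zeta^2\sigma^2)\le1$. The other conditions in (A.4) follow directly from the hypotheses.

In instance $S$, use the trigger $v_S=-c_S/\|c_S\|$. Then

$$\langle v_S,\hat w-w^*\rangle=s\|c_S\|-\frac{\langle\hat w,c_S\rangle}{\|c_S\|},\qquad s\|c_S\|\ge2b.$$

So a shift below $b$ forces $\langle\hat w,c_S\rangle>sK/4$.

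Put $r^2=2^{-18}E(b)$ and $x=\hat w\,\mathbb 1[\|\hat w\|\le r]$. Condition on the samples and the server's randomness. Then $\langle x,c_S\rangle$ has mean $\langle x,\bar c\rangle$. By posterior independence, its variance is at most $\sum_{ij}\pi_{ij}x_{ij}^2\le r^2$. With (A.6), this gives $\mathbb E\langle x,c_S\rangle^2\le r^2(K\Lambda/J+1)$. By Markov's inequality,

$$\Pr\big[\langle v_S,\hat w-w^*\rangle<b,\ \|\hat w\|\le r\big]\le16r^2\Big(\frac{16m}{\sigma^2KJ}+\frac1{s^2K^2}\Big)\le\frac{16\cdot1032\,r^2}{E(b)}\le\frac18. \tag{A.7}$$

Here we used $KJ\ge\kappa\zeta^2/(64b^2)$ and $s^2K^2\ge p\zeta^2/8$.

*Part 1.* For small enough $c$, we have $\|w^*\|\le\sqrt8\,b\le r/2$. So $\|\hat w\|>r$ implies $G_{\rm un}\ge r^2/8$. Inequality (A.7) holds on average over $S$, hence for some $S$. This proves part 1.

*Part 2.* Let $\bar P$ be the average of $P_S^{\otimes m}$ over $S$. A direct computation gives

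$$\mathbb E_{P_0}\Big[\frac{P_S}{P_0}\cdot\frac{P_{S'}}{P_0}\Big]=1+\frac{2s^2}{\sigma^2}\sum_i\Big(\mathbb 1[S_i=S_i']-\frac1J\Big).$$

Put $t=2ms^2/\sigma^2\le1$, and take $S,S'$ independent and uniform. Using $e^t-1-t\le t^2$,

$$1+\chi^2(\bar P\|P_0^{\otimes m})\le\Big[e^{-t/J}\Big(1+\frac{e^t-1}J\Big)\Big]^K\le e^{Kt^2/J}\le\exp\big(2^{14}(b/\delta_m)^6\big).$$

For $b\le c\delta_m$, the total variation distance between $\bar P$ and $P_0^{\otimes m}$ is therefore at most $1/8$.

By (A.7) and the hypothesis on the defense, $\|\hat w\|>r$ has probability at least $5/8$ under $\bar P$. It thus has probability at least $1/2$ in instance $0$, where it implies $G_{\rm un}\ge r^2/2$. $\blacksquare$

### F. Proofs of Theorem 1 and Corollary 1

*Upper bounds in Theorem 1.* Apply Theorem 4 with the following choices, all admissible for large $m$:

- $k=\lceil\zeta\sqrt{\kappa m}/\sigma\rceil$ for $V_{\rm un}$;
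- $k=\lfloor m/(128L^2\sigma^2)\rfloor$ for $V_{\rm bd}$;
- $k=\lceil(\zeta\sqrt\kappa\,m/\sigma^2)^{2/3}\rceil$ for $V_{\rm mix}$ and $V_\omega$.

*Mixed and unknown type.* For large $m$, Theorem 2(1) applies with $b=\varepsilon_m$, and $E(b)=\varepsilon_m$. Hence $\mathbb E\,G_{\rm mix}\ge c\,\varepsilon_m$ on some instance. Both types can use the same static attack on that instance, which gives the bound on $V_\omega$.

*Untargeted type.* Take $s=\sigma/\sqrt{32m}$ and $K=\lfloor\zeta\sqrt p/(2s)\rfloor$. Then $\Lambda=1/2$, and (A.4) holds for large $m$. The posterior mean minimizes squared error, so (A.6) gives

$$\mathbb E\|\hat w-w^*\|^2\ge s^2K\Big(1-\frac{1+\Lambda}J\Big)\ge\frac{s^2K}4\ge c\,\zeta\sigma\sqrt{p/m}.$$

*Backdoor type.* Take the same $s$ with $K=1$. Compare $S=1$ and $S=2$, using the trigger $v=(e_{11}-e_{12})/\sqrt2$. The two values of $\langle v,w^*\rangle$ differ by $\sqrt2s$. By (A.5), the two sample laws are within $1/2$ in total variation. The two expected gains therefore sum to at least $s/\sqrt2$. This completes Theorem 1.

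*Corollary 1.* For the upper bound, apply Theorem 4 with $k=\lceil4C^2\kappa\zeta^2/b^2\rceil$, where $C$ is the constant of that theorem. For suitable $C_1$ and $c_1$, this $k$ is admissible, the backdoor gain is at most $b$, and $b^2\le\kappa\zeta^2\sigma^2/(mb^2)$. The stated bound on the excess loss follows.

For the lower bound, $\mathbb E\,G_{\rm bd}\le b$ implies $\Pr[G_{\rm bd}\ge4b]\le1/4$. Theorem 2(1), applied at $4b$, then gives $G_{\rm un}\ge cE(4b)$ with probability at least $5/8$. For large enough $C_1$, we have $E(4b)=\kappa\zeta^2\sigma^2/(16mb^2)$. $\blacksquare$

### G. Proof of Proposition 1

Run gradient descent with plain averaging and schedule (1), and call the result $w$. This uses no root data. Query gradients at $w$, and apply Algorithm 1 with $k=\lceil(\zeta\sqrt{\kappa m}/\sigma)^{4/3}\rceil$. Let $y$ and $y'$ be root gradients from two fresh batches of size $\lfloor m/4\rfloor$. Compute

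$$\hat N=\Big(\max\big\{0,\ \|(I-\Pi)\mu\|^2+\langle\Pi y,\Pi y'\rangle\big\}\Big)^{1/2}.$$

If $\hat N\le b$, output $w$. Otherwise run Algorithm 2 on the remaining root samples with the largest admissible $k$.

Condition on the messages. Put $\theta=\nabla F(w)$, $\xi=\Pi(y-\theta)$, $\xi'=\Pi(y'-\theta)$ and $t=\|\Pi\theta+(I-\Pi)\mu\|$. Lemma 1 gives $|t-\|\theta\||\le8\delta_m$. The expression inside the maximum equals $t^2+X+Y$, where

$$X=\langle\Pi\theta,\xi+\xi'\rangle,\qquad Y=\langle\xi,\xi'\rangle.$$

Hence $|\hat N-t|\le|X|/t+\sqrt{|Y|}$, with the first term read as zero if $t=0$. We have $\mathbb EX^2\le Ct^2\sigma^2/m$ and $\mathbb EY^2\le C(k+2+2\kappa)\sigma^4/m^2$. For large $m$, it follows that

$$\mathbb E\big|\hat N-\|\nabla F(w)\|\big|\le8\delta_m+Ck^{1/4}\sigma/\sqrt m\le C\delta_m. \tag{A.8}$$

If the test accepts, strong convexity gives $\|w-w^*\|\le\|\nabla F(w)\|\le b+|\hat N-\|\nabla F(w)\||$. By (A.8) and $b\ge C\delta_m$, this case contributes at most $2b$ to $\mathbb E\,G_{\rm bd}$. If the test rejects, Theorem 4 gives conditional expected gain $O(m^{-1/2})\le b$. Thus $\mathbb E\,G_{\rm bd}\le3b$.

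If all clients are honest, then $w=w_T^\circ$ and $\|\nabla F(w)\|\le L/m\le b/2$. By (A.8) and Markov's inequality, the test rejects with probability at most $C\delta_m/b$. $\blacksquare$
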